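\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Submodular Maximization Beyond $1-1/e$:\\
Tight Bounds for Polynomial Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
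\maketitle

\begin{abstract}
We study stochastic monotone submodular maximization over a matroid when
gradients are computed from polynomial approximations of the sampled functions.
\"Ozcan and Ioannidis used such estimators to approach the ratio $1-1/e$.
We show that polynomial approximability gives a strictly better ratio.
Suppose that the objective is within $\OPT/10$ of some polynomial of degree
$d_0$, and that the estimators have degree $d$ and uniform error $\varepsilon$.
With one gradient evaluation for each of $T$ samples, our algorithm attains
expected value
$(1-1/e+\Omega(1/d_0^2))\OPT-O(d^2\varepsilon)-O(T^{-1/2})$.
The last term improves to $O(1/T)$ when marginal values are bounded.
The constants in the gain and in the bias are independent of the ground set and
the matroid. Both terms are tight up to constant factors: a larger gain is
NP-hard to obtain, and a smaller bias is impossible with a fixed polynomial
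budget of stochastic gradient queries.
\end{abstract}

\section{Introduction}
Many selection problems, including influence maximization, summarization and
caching, ask for an independent set of a matroid that maximizes an expectation
$f(S)=\E_{z\sim P}[f_z(S)]$ of monotone submodular functions. The distribution
$P$ is available only through samples. The standard approach maximizes the
multilinear relaxation of $f$ with stochastic gradients and then rounds. It
approaches the ratio $1-1/e$ \cite{ccpv,mhk}, which is the best possible
constant for general objectives \cite{feige}.

\"Ozcan and Ioannidis \cite{oi} replace each $f_z$ by a polynomial, whose
relaxation has a closed form. This removes the need to sample sets and
introduces a bias. Their main theorem has ratio $1-1/e$, converges at rate
$T^{-1/3}$, and measures the bias by $\sqrt n\,\varepsilon$, where $n$ is the
size of the ground set and $\varepsilon$ is the approximation error. Their
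analysis uses the accuracy of the polynomials but makes no use of their degree.
We show that the degree governs both the ratio and the bias.

Our contributions are as follows.
\begin{itemize}
\item We give an algorithm with ratio $1-1/e+1/(250d_0^2)$, where $d_0$ is the
degree needed to approximate $f$ within $\OPT/10$ (Thm.~\ref{thm:main}).
We prove that the ratio $1-1/e+480/d_0^2$ is NP-hard to attain
(Thm.~\ref{thm:ratio}).
\item We show that estimators of degree $d$ cost $O(\min\{d^2,r\}\varepsilon)$
on a matroid of rank $r$. The factor $d^2$ is necessary for stochastic gradient
methods (Thm.~\ref{thm:bias}).
\item We obtain convergence to the improved ratio at rate $T^{-1/2}$ under a
second moment bound, and at rate $1/T$ for bounded marginal values.
\item We bound $d_0$ and the bias for the four applications in \cite{oi}.
\end{itemize}

\section{Related Work}
Stochastic continuous greedy (SCG) \cite{mhk} converges to $(1-1/e)\OPT$ at rate
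$T^{-1/3}$. Hassani et al.~\cite{hkms} and Zhang et al.~\cite{zhang} improved the
rate to $T^{-1/2}$ at the same ratio. Our algorithm is closest to that of
\cite{zhang}. From it we take the average of gradients with weight $e^{s-1}$,
which goes back to Filmus and Ward \cite{fw}, and the sampling of $s$. We damp
gradients as in measured continuous greedy \cite{fns}. Our $1/T$ rate uses a
first-order regret bound for entropic mirror ascent, a tool that Harvey, Liaw
and Soma \cite{hls} brought to submodular maximization.

Ratios above $1-1/e$ are known under other hypotheses. These include bounded
curvature \cite{svw}, constraints of positive density \cite{fns}, coverage
functions of bounded frequency \cite{as}, and sums of threshold potentials that
each involve few variables \cite{salem}. The constants in those results are
better than ours. Our hypothesis concerns only uniform approximation, and it
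requires no decomposition of $f$ into simple submodular terms.

Polynomial estimators were analyzed in the deterministic setting by \"Ozcan,
Moharrer and Ioannidis \cite{omi}. Their loss is the radius of the polytope
times the Euclidean gradient error, which amounts to
$O(\sqrt{nr}\,\varepsilon)$. For an arbitrary oracle with error $\varepsilon$, a
loss of $O(r\varepsilon)$ is attainable. See Horel and Singer \cite{hs} for
cardinality constraints and relative error, and Aggarwal \cite{aggarwal} for
matroids. Both bounds grow with the instance even when the degree is fixed.

Markov's inequality is the classical tool for studying approximate degree
\cite{ns}. Inequalities of this type also bound the $\ell_1$ norm of the gradient
of a bounded low-degree polynomial \cite{bb,fhkl}. Those bounds do not apply to
our approximation error, which can have degree $n$; Lem.~\ref{lem:uni} handles
this by using concavity. Our hardness proof combines a submodular gadget with a
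pairwise independent distribution, as Austrin \cite{austrin} did, and invokes a
theorem of Chan \cite{chan}. Our query lower bound hides a random optimum, as in
\cite{vondrak,hs}. The new requirement is that the hiding function be a
polynomial of low degree.

\section{Technical Preliminary}
\subsection{Problem Definition}
Let $V=\{1,\dots,n\}$, and identify subsets of $V$ with vectors in $\{0,1\}^n$.
Let $\mathcal M\subseteq\{0,1\}^n$ be the independent sets of a matroid of rank
$r\ge1$. We delete any loops. The matroid polytope is
$\cC=\mathrm{conv}(\mathcal M)$, and $D=\max_{\by\in\cC}\|\by\|=\sqrt r$.
Each $f_z$ is nonnegative, monotone and submodular, and $f=\E_z[f_z]$ is finite.
We fix a base $\bx^*$ attaining $\OPT=\max_{\bx\in\mathcal M}f(\bx)$, and write
$\alpha_0=1-1/e$.

Products, quotients, powers and inequalities of vectors are coordinatewise.
We write $\bu\oplus\bv=\bu+(\one-\bu)\bv$, which is symmetric in $\bu$ and $\bv$.
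The vector $\by\wedge\tau$ has entries $\min\{y_i,\tau\}$.

\subsection{Multilinear Relaxation}
The multilinear relaxation $G_z(\by)$ is the mean of $f_z(\bx)$ when the $x_i$
are independent Bernoulli variables with means $y_i$. Let $G=\E_z[G_z]$. On
$[0,1]^n$, the gradients of $G_z$ and $G$ are nonnegative and coordinatewise
nonincreasing, so both functions are concave along nonnegative directions
\cite{ccpv}. Swap rounding turns any $\by\in\cC$ into a random
$\bx\in\mathcal M$ with $\E[f(\bx)]\ge G(\by)$, without access to $f$ \cite{cvz}.
It therefore suffices to find a good fractional point.

\subsection{Polynomial Estimators}
We fix one member of the sequence of approximations assumed in \cite{oi} and
name its degree.
\begin{assumption}\label{asm}
Each sample $z$ comes with a polynomial $\hat f_z$ such that
$|f_z-\hat f_z|\le\varepsilon_z$ on $\{0,1\}^n$, where
$\varepsilon=\E_z[\varepsilon_z]<\infty$. The multilinear relaxation $\hat G_z$
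of $\hat f_z$ has degree at most $d$, where $d\ge1$.
\end{assumption}
One obtains $\hat G_z$ from $\hat f_z$ by lowering every positive exponent to
one \cite{omi}. The \emph{polynomial estimator} is $\nabla\hat G_z$. Averaging
over the Boolean cube gives
\begin{equation}\label{eq:basic}
|G_z-\hat G_z|\le\varepsilon_z,\qquad
|\partial_iG_z-\partial_i\hat G_z|\le2\varepsilon_z\qquad\text{on }[0,1]^n.
\end{equation}

Let $\sigma_0^2=\sup_{\by\in\cC}\E_z\|\nabla G_z(\by)-\nabla G(\by)\|^2$ and
$f_{\max}=\max_if(\{i\})$. For SCG with this estimator, \cite[Thm.~2]{oi} states
\begin{equation}\label{eq:old}
\E[G(\by_T)]\ge\alpha_0\OPT-\frac{15DK_0}{T^{1/3}}-\frac{f_{\max}rD^2}{2T},
\end{equation}
where $K_0=\max\{3\|\nabla G(\zero)\|^2,\,
(16\sigma_0^2+224\sqrt n\,\varepsilon)^{1/2}+2\sqrt rf_{\max}D\}$.

For $\varepsilon>0$, this statement needs an additional term that does not
vanish with $T$. To see this, take the rank-one matroid on two elements, with
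$f_z=\varepsilon x_1$ and $\hat f_z=\varepsilon x_2$. SCG always selects the
second element and obtains value $0$, while the right side of \eqref{eq:old}
tends to $\alpha_0\varepsilon$. We determine the order of the missing term below.

\subsection{Markov's Inequality}
The \emph{oscillation} of a function is its maximum minus its minimum. We use
A.~A.~Markov's inequality \cite[Sec.~5.1]{be} in the following form. If a
univariate polynomial $p$ has degree at most $k$ and oscillation $\omega$ on
$[0,1]$, then
\begin{equation}\label{eq:markov}
|p'(t)|\le k^2\omega\qquad\text{for all }t\in[0,1].
\end{equation}

\section{Main Results}
\subsection{Bias of the Polynomial Estimator}
Define the damped estimator and its bias parameters by
\[
\bh_z(\bu)=(\one-\bu)\nabla\hat G_z(\bu),\qquad
\beta_z=\min\{12d^2,2r\}\,\varepsilon_z,\qquad
\beta=\E_z[\beta_z]\ge2\varepsilon.
\]
The estimator need not be close to the true gradient in a dimension-free sense.
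For example, if $f_z=\varepsilon\max_ix_i$ and $\hat f_z=0$, every coordinate is
wrong by $\varepsilon$ at the origin. We compare the estimator with finite
increments of $G_z$ instead.
\begin{lemma}\label{lem:bias}
Under Asm.~\ref{asm}, for all $\bu,\bv\in[0,1]^n$ with $\|\bv\|_1\le r$,
\[
\ip{\bh_z(\bu)}{\bv}\ge G_z(\bu\oplus\bv)-G_z(\bu)-\beta_z.
\]
\end{lemma}
The proof is in App.~\ref{app:bias}.

\subsection{Improved Approximation Guarantee}
\begin{definition}
The \emph{approximate degree} $d_0$ of an instance is the least positive integer
such that some polynomial $p$ of degree at most $d_0$ satisfies
$|f-p|\le\OPT/10$ on $\{0,1\}^n$.
\end{definition}
Every instance has an approximate degree, since $G$ is a polynomial. If
$\varepsilon\le\OPT/10$, then $p=\E_z[\hat G_z]$ shows that $d_0\le d$. The
parameter $d_0$ depends only on the instance, so it stays fixed when more
accurate estimators are used.

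The usual analysis of the ratio $1-1/e$ discards two nonnegative quantities:
\[
\Gamma(\by)=G(\bx^*\oplus\by)-\OPT,\qquad
Q(\by)=\int_0^1s\sum_iy_i^2\,\partial_iG(s\by)\,ds.
\]
The first is the value that $\by$ adds to an optimum. The second is large when
much of the value of $\by$ comes from large coordinates. For a good point $\by$,
low approximate degree prevents both from being small.
\begin{lemma}\label{lem:gain}
For every $\by\in[0,1]^n$,
\[
\Gamma(\by)+Q(\by)\ge\frac1{3d_0^2}\Big(G(\by)-G(\zero)-\frac25\OPT\Big).
\]
\end{lemma}
The proof is in App.~\ref{app:gain}. To recover these two quantities, we
evaluate the damped estimator along the curve
\begin{equation}\label{eq:curve}
\bu_s(\by)=s\by-s^2\by^2/4,\qquad s\in[0,1].
\end{equation}
The curve stays away from the upper faces of the cube. This allows us to apply
Lem.~\ref{lem:bias} to its velocity.

Alg.~\ref{alg} performs mirror ascent with these directions. It uses one of two
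standard setups. In both, $\Pi(\tilde\by)=\arg\min_{\by\in\cC}\cD(\by,\tilde\by)$.
\begin{itemize}
\item \emph{Euclidean:} $\cD(\bx,\by)=\frac12\|\bx-\by\|^2$,
$\tilde\by_1=\zero$, and $\tilde\by_{t+1}=\by_t+\eta\bg_t$.
\item \emph{Entropic:} $\cD(\bx,\by)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$,
$\tilde\by_1=\frac rn\one$, and $\tilde\by_{t+1}=\by_t\exp(\eta\bg_t)$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Damped Polynomial Ascent}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Set $\by_t=\Pi(\tilde\by_t)$.
\State Independently draw $z_t\sim P$ and $s_t\in[0,1]$ with density
$e^{s-1}/\alpha_0$.
\State Set $\bg_t=\alpha_0\,\bh_{z_t}(\bu_{s_t}(\by_t))$ and compute
$\tilde\by_{t+1}$.
\EndFor
\State \Return $\bar\by$, chosen uniformly from $\by_1,\dots,\by_T$.
\end{algorithmic}
\end{algorithm}

An iteration uses one sample and one evaluation of the estimator, and it samples
no sets. The linear maximization of SCG is replaced by a projection, which takes
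polynomial time \cite{ggj,hls}. As is customary, we treat the projections and
the draws of $s_t$ as exact.

\begin{theorem}\label{thm:main}
Under Asm.~\ref{asm}, Alg.~\ref{alg} satisfies
\[
\E[G(\bar\by)]\ge\Big(1-\frac1e+\frac1{250\,d_0^2}\Big)\OPT
-8\min\{6d^2,r\}\,\varepsilon-R_T
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] Suppose that $\E_z\|\nabla\hat G_z(\by)\|^2\le K^2$ on $\cC$. The
Euclidean setup with $\eta=D/(K\sqrt T)$ gives $R_T=DK/\sqrt T$.
\item[(b)] Suppose that $\|\nabla\hat G_z(\by)\|_\infty\le B$ on $\cC$ for all
$z$. The entropic setup with $\eta=1/(2000d_0^2B)$ gives
$R_T=2100\,d_0^2Br\log(n/r)/T$.
\end{enumerate}
The theorem also holds with $d_0$ replaced throughout by any larger integer.
\end{theorem}
The proof is in App.~\ref{app:main}. By \eqref{eq:basic} and Minkowski's
inequality, one may take
\[
K=\|\nabla G(\zero)\|+\sigma_0+2\sqrt{n\,\E_z[\varepsilon_z^2]},\qquad
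B=\sup_{z,i}\big(f_z(\{i\})+2\varepsilon_z\big)
\]
whenever these are finite. In all applications in \cite{oi}, $\varepsilon_z$ does
not depend on $z$. Part (a) thus involves the same variance $\sigma_0^2$ as
\eqref{eq:old}, with a larger ratio and a faster rate. In part (a), the algorithm
needs to know neither $d_0$ nor the polynomial that certifies it.

\subsection{Matching Lower Bounds}
The gain in Thm.~\ref{thm:main} has the right order, even without sampling or
approximation error.
\begin{theorem}\label{thm:ratio}
There is an absolute constant $C$ such that the following holds for every fixed
integer $k\ge2$. Consider partition matroids, explicitly listed distributions
$P$, and explicit polynomials $\hat f_z=f_z$. Unless $\mathrm P=\mathrm{NP}$, no
polynomial-time algorithm has ratio
\begin{enumerate}
\item[(a)] $1-1/e+480/k^2$ on all instances with $d_0\le k$; or
\item[(b)] $1-1/e+C(\log k)/k^2$ on all instances in which every $f_z$ has degree
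at most $k$.
\end{enumerate}
The same holds for randomized algorithms unless $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}
The proof is in App.~\ref{app:ratio}. The optimal ratio in terms of approximate
degree is therefore $1-1/e+\Theta(1/d_0^2)$. In terms of exact degree, a
logarithmic gap remains in the gain.

For the bias, we consider \emph{stochastic gradient algorithms}. Such an algorithm
knows the matroid and adaptively chooses points $\by\in[0,1]^n$. For each point
it receives $\nabla\hat G_z(\by)$ with a fresh $z\sim P$, and it has no other
access to the objective. It may be randomized and computationally unbounded.
SCG and Alg.~\ref{alg}, followed by rounding, are of this form.
\begin{theorem}\label{thm:bias}
For every integer $\kappa\ge1$ there is a constant $C_\kappa$ with the following
property. Fix $d\ge C_\kappa$ and a stochastic gradient algorithm that makes at
most $n^\kappa$ queries. For every $r$, there is an instance of rank $r$ on
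$n=r^2$ elements that satisfies Asm.~\ref{asm} with
\[
\OPT\ge1,\qquad\varepsilon\le C_\kappa/d^2,\qquad B=O(1),
\]
and on which the output has expected value $O(1/r)$. The implied constants
depend only on $d$ and $\kappa$.
\end{theorem}
The proof is in App.~\ref{app:lower}. Hence a guarantee
$c\,\OPT-A(d)\varepsilon-o(1)$ as $n\to\infty$, with any constant $c>0$, requires
$A(d)\ge cd^2/C_\kappa$. On these instances, both bounds on $R_T$ tend to zero
for $T=n^2$.

\section{Problem Examples}
Each application in \cite{oi} composes a scalar function with polynomials of
degree at most some $\ell$. Replacing the scalar function by its Taylor polynomial
of order $L$ gives $d\le\ell L$ and $\varepsilon\le A\rho^L$. The table lists the
parameters, which follow from the remainder bounds in \cite[App.~C]{oi}.
\begin{center}
\begin{tabular}{llcc}
\hline
Problem & $\ell$ & $A$ & $\rho$\\
\hline
Summarization with $J$ subjects & $1$ & $J$ & $1/2$\\
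Influence maximization & size of the largest reachability set & $1$ & $1/2$\\
Facility location & most nonzero weights of one customer & $1$ & $1/2$\\
Cache networks with load $\bar s<1$ & length of the longest path
& $1/(1-\bar s)$ & $\bar s$\\
\hline
\end{tabular}
\end{center}
Assume $\OPT>0$, and let $L_0$ be the least positive integer with
$A\rho^{L_0}\le\OPT/10$. Then $d_0\le\ell L_0$. For every order $L$,
Thm.~\ref{thm:main} gives
\[
\E[G(\bar\by)]\ge\Big(1-\frac1e+\frac1{250\,\ell^2L_0^2}\Big)\OPT
-48A\ell^2L^2\rho^L-R_T.
\]
Raising $L$ suppresses the bias exponentially and leaves the gain unchanged.
Methods tailored to one application may have a larger ratio; the summarization
objective, for instance, also has bounded curvature.

\section{Conclusions}
Polynomial approximability raises the best attainable ratio by
$\Theta(1/d_0^2)$. For stochastic gradient methods, the worst-case cost of an
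estimator of degree $d$ is $\Theta(d^2\varepsilon)$. We have not determined the
sharp constants or closed the logarithmic gap for exact degree. We also leave
open whether an efficient algorithm that reads all coefficients of the
estimators can have a smaller bias.

\appendix
\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
We first prove a univariate statement. Its error term does not depend on the
size of the concave function.
\begin{lemma}\label{lem:uni}
Let $\phi$ be concave on $[0,1]$. Let $p$ be a polynomial of degree at most $d$,
where $d\ge1$, with $|p-\phi|\le\delta$ on $[0,1]$. Then
$p'(0)\ge\phi(1)-\phi(0)-12d^2\delta$.
\end{lemma}
\begin{proof}
Let $R(t)=(p(t)-p(0))/t$. This is a polynomial of degree less than $d$, with
$R(0)=p'(0)$. The function $\rho(t)=(\phi(t)-\phi(0))/t$ is nonincreasing on
$(0,1]$. Put $t_0=1/(2d^2)$ and $\xi=4d^2\delta$. On $[t_0,1]$ we have
$|R-\rho|\le\xi$, and hence
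\begin{equation}\label{eq:R}
\rho(1)-\xi\le R(t)\le R(t_0)+2\xi\qquad(t_0\le t\le1).
\end{equation}
If $R(0)\ge\rho(1)-\xi$, we are done. Otherwise, $R$ attains its minimum over
$[0,1]$ in $[0,t_0]$. Let $\omega$ and $\omega_0$ be its oscillations on $[0,1]$
and $[0,t_0]$. The upper bound in \eqref{eq:R} then gives
$\omega\le\omega_0+2\xi$. By \eqref{eq:markov},
$\omega_0\le t_0d^2\omega=\omega/2$. Thus $\omega_0\le2\xi$, and
$R(0)\ge R(t_0)-2\xi\ge\rho(1)-3\xi$.
\end{proof}

To prove Lem.~\ref{lem:bias}, take $\phi(t)=G_z(\bu\oplus t\bv)$ and
$p(t)=\hat G_z(\bu\oplus t\bv)$. Then $\phi$ is concave, $p$ has degree at most
$d$, and $p'(0)=\ip{\bh_z(\bu)}{\bv}$. Lem.~\ref{lem:uni} gives the claim with
error $12d^2\varepsilon_z$. Also, \eqref{eq:basic} and concavity give
\[
p'(0)\ge\phi'(0)-2\varepsilon_z\|\bv\|_1\ge\phi(1)-\phi(0)-2r\varepsilon_z.
\]
The smaller of the two errors is $\beta_z$.\qed

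\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
Write $\Gamma=\Gamma(\by)$ and $Q=Q(\by)$. Let $\tau_0=1/(3d_0^2)$, and fix
$0<\tau\le\tau_0$.

\paragraph{Small coordinates.}
Let $\bw=(\by\wedge\tau)/\tau\in[0,1]^n$. The function
$t\mapsto G(\bx^*\oplus t\bw)$ is concave, and $\tau\bw\le\by$. Therefore
\begin{equation}\label{eq:w}
G(\bw)\le G(\bx^*\oplus\bw)
\le\OPT+\frac{G(\bx^*\oplus\tau\bw)-\OPT}{\tau}\le\OPT+\frac\Gamma\tau.
\end{equation}
Let $p$ certify the approximate degree. We may take $p$ to be multilinear, so
that $|G-p|\le\OPT/10$ on all of $[0,1]^n$. The polynomial $t\mapsto p(t\bw)$
has degree at most $d_0$, and its oscillation on $[0,1]$ is at most
$G(\bw)+\OPT/5$. By \eqref{eq:markov} and \eqref{eq:w},
\begin{equation}\label{eq:small}
\begin{aligned}
G(\by\wedge\tau)-G(\zero)
&\le\frac{\OPT}5+d_0^2\tau\Big(G(\bw)+\frac{\OPT}5\Big)\\
&\le\Big(\frac15+\frac65d_0^2\tau\Big)\OPT+d_0^2\Gamma.
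\end{aligned}
\end{equation}

\paragraph{Large coordinates.}
Since $\nabla G$ is nonincreasing,
\[
\int_0^1\sum_{i:\,sy_i\le\tau}y_i\,\partial_iG(s\by)\,ds
\le\int_0^1\sum_{i:\,sy_i\le\tau}y_i\,\partial_iG((s\by)\wedge\tau)\,ds
=G(\by\wedge\tau)-G(\zero).
\]
With the sum taken over all $i$, the integral on the left equals
$G(\by)-G(\zero)$. Subtracting gives
\[
\int_0^1\sum_{i:\,sy_i>\tau}y_i\,\partial_iG(s\by)\,ds\ge G(\by)-G(\by\wedge\tau).
\]
Now integrate over $\tau\in(0,\tau_0]$. The set of $\tau$ with $sy_i>\tau$ has
length at most $sy_i$, so the left side integrates to at most $Q$. Using
\eqref{eq:small} on the right side, we obtain
\[
Q\ge\tau_0\Big(G(\by)-G(\zero)-\frac25\OPT\Big)-\frac\Gamma3.
\]
The lemma follows because $\Gamma\ge0$. The same proof applies to any integer
larger than $d_0$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Given the history before iteration $t$, the mean of $\bg_t$ is $\bg(\by_t)$, where
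\[
\bg(\by)=\int_0^1e^{s-1}\bh(\bu_s(\by))\,ds,\qquad\bh=\E_z[\bh_z].
\]
\begin{lemma}\label{lem:linear}
Let $\lambda=1/(52d_0^2)$. For every $\by\in\cC$,
\begin{align}
\ip{\bg(\by)}{\by}&\le G(\by)+2\beta,\label{eq:self}\\
\ip{\bg(\by)}{\bx^*-\by}&\ge
\Big(\alpha_0-\frac25\lambda\Big)\OPT-(1-\lambda)G(\by)-3\beta.\label{eq:linear}
\end{align}
\end{lemma}
\begin{proof}
Write $\bu_s=\bu_s(\by)$ and $\hat G=\E_z[\hat G_z]$, and set
$\bv_s=s\by^2/(2\cdot\one-s\by)$. Since $\one-\bu_s=(\one-s\by/2)^2$, direct
calculation from \eqref{eq:curve} gives
\begin{gather}
\frac{d\bu_s}{ds}=(\one-\bu_s)(\by+\bv_s),\qquad\zero\le\bv_s\le\by,
\label{eq:velocity}\\
\tfrac34s\by\le\bu_s\le s\by,\qquad
(\one-\bu_s)\bv_s=\tfrac12s\by^2(\one-s\by/2)\ge\tfrac14s\by^2.\label{eq:sizes}
\end{gather}
In particular, $\frac d{ds}\hat G(\bu_s)=\ip{\bh(\bu_s)}{\by+\bv_s}$ and
$\|\bv_s\|_1\le r$. Define the nonnegative quantities
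\begin{gather*}
I_0=\int_0^1e^{s-1}G(\bu_s)\,ds,\qquad
I_1=\int_0^1e^{s-1}G(\bu_s\oplus\bx^*)\,ds,\\
I_2=\int_0^1e^{s-1}\big(G(\bu_s\oplus\bv_s)-G(\bu_s)\big)\,ds.
\end{gather*}
Integrate by parts, and use $|G-\hat G|\le\varepsilon$ and $\bu_1\le\by$:
\begin{align*}
\int_0^1e^{s-1}\ip{\bh(\bu_s)}{\by+\bv_s}\,ds
&=\hat G(\bu_1)-\frac{\hat G(\zero)}e-\int_0^1e^{s-1}\hat G(\bu_s)\,ds\\
&\le G(\by)-\frac{G(\zero)}e-I_0+2\varepsilon.
\end{align*}
Apply Lem.~\ref{lem:bias} in direction $\bv_s$ and average over $z$. Since
$2\varepsilon\le\beta$, we get
\[
\ip{\bg(\by)}{\by}\le G(\by)-G(\zero)/e-I_0-I_2+2\beta.
\]
This proves \eqref{eq:self}. In direction $\bx^*$, Lem.~\ref{lem:bias} gives
$\ip{\bg(\by)}{\bx^*}\ge I_1-I_0-\beta$. Hence
\begin{equation}\label{eq:I}
\ip{\bg(\by)}{\bx^*-\by}\ge I_1+I_2-G(\by)+G(\zero)/e-3\beta.
\end{equation}

By \eqref{eq:sizes} and concavity of $t\mapsto G(\bx^*\oplus t\by)$, we have
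$G(\bu_s\oplus\bx^*)\ge\OPT+\frac34s\Gamma(\by)$. As $\int_0^1se^{s-1}ds=1/e$,
\[
I_1\ge\alpha_0\OPT+\frac3{4e}\Gamma(\by).
\]
For $s\le4/5$ we have $\bu_s+s\by^2/4\le\frac54s\by\le\one$. By \eqref{eq:sizes}
and the monotonicity of $G$ and $\nabla G$,
\[
G(\bu_s\oplus\bv_s)-G(\bu_s)\ge G(\bu_s+s\by^2/4)-G(\bu_s)
\ge\frac s4\sum_iy_i^2\,\partial_iG\big(\tfrac54s\by\big).
\]
Integrate over $[0,4/5]$, use $e^{s-1}\ge1/e$, and substitute $s'=5s/4$. This
gives $I_2\ge\frac4{25e}Q(\by)$.

Both $\frac3{4e}$ and $\frac4{25e}$ exceed $\frac3{52}$. By Lem.~\ref{lem:gain},
\[
I_1+I_2\ge\alpha_0\OPT+\lambda\Big(G(\by)-G(\zero)-\frac25\OPT\Big).
\]
Substituting in \eqref{eq:I} and dropping $(1/e-\lambda)G(\zero)\ge0$ proves
\eqref{eq:linear}.
\end{proof}

We now use the standard mirror ascent argument. In both setups,
\[
\eta\ip{\bg_t}{\bx^*-\by_t}
=\cD(\bx^*,\by_t)-\cD(\bx^*,\tilde\by_{t+1})+\cD(\by_t,\tilde\by_{t+1}),
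\]
and projection does not increase $\cD(\bx^*,\cdot)$. Let
$\bar G=\E[G(\bar\by)]$. Summing over $t$, taking expectations and using
\eqref{eq:linear}, we find
\begin{equation}\label{eq:regret}
\Big(\alpha_0-\frac25\lambda\Big)\OPT-(1-\lambda)\bar G-3\beta
\le\frac1{\eta T}\Big(\cD(\bx^*,\tilde\by_1)
+\sum_{t=1}^T\E[\cD(\by_t,\tilde\by_{t+1})]\Big).
\end{equation}
For $0\le\mu\le1/(2000d_0^2)$ we have
\begin{equation}\label{eq:numbers}
1-\lambda+\mu\ge\frac{51}{52},\qquad
\frac{\alpha_0-2\lambda/5}{1-\lambda+\mu}\ge\alpha_0+\frac1{250d_0^2}.
\end{equation}
Indeed, the fraction minus $\alpha_0$ equals
$((\alpha_0-2/5)\lambda-\alpha_0\mu)/(1-\lambda+\mu)$. Here the denominator is
at most $1$, and $(\alpha_0-2/5)/52-\alpha_0/2000>0.0041$.

Since $\cC$ is down-closed, every point $\bu_s(\by_t)$ lies in $\cC$. The bounds
$K$ and $B$ therefore apply to every query.

\paragraph{Part (a).}
Here $\cD(\bx^*,\tilde\by_1)=D^2/2$ and
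$\E[\cD(\by_t,\tilde\by_{t+1})]\le\eta^2\alpha_0^2K^2/2$. The right side of
\eqref{eq:regret} is at most
$\frac12(1+\alpha_0^2)DK/\sqrt T\le0.7DK/\sqrt T$. Rearrange and apply
\eqref{eq:numbers} with $\mu=0$. The additive loss is at most
$4\beta+DK/\sqrt T$, and $4\beta=8\min\{6d^2,r\}\varepsilon$.

\paragraph{Part (b).}
Here $\cD(\bx^*,\tilde\by_1)=r\log(n/r)$. Put $\mu=\eta B=1/(2000d_0^2)$. Since
$e^a-1-a\le a^2$ for $|a|\le1$,
\[
\cD(\by_t,\tilde\by_{t+1})
=\sum_iy_{t,i}\big(e^{\eta g_{t,i}}-1-\eta g_{t,i}\big)
\le\eta\mu\sum_iy_{t,i}|g_{t,i}|.
\]
Let $\by_t^-$ agree with $\by_t$ where $\bg_t$ is negative and be zero elsewhere.
Lem.~\ref{lem:bias} holds for every direction, and $G_{z_t}$ is monotone, so
$\ip{\bg_t}{\by_t^-}\ge-\beta_{z_t}$. With \eqref{eq:self}, this gives
\[
\E\Big[\sum_iy_{t,i}|g_{t,i}|\Big]
=\E\big[\ip{\bg_t}{\by_t}-2\ip{\bg_t}{\by_t^-}\big]\le\E[G(\by_t)]+4\beta.
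\]
Thus \eqref{eq:regret} implies
\[
(1-\lambda+\mu)\bar G\ge\Big(\alpha_0-\frac25\lambda\Big)\OPT
-(3+4\mu)\beta-\frac{2000\,d_0^2Br\log(n/r)}T.
\]
Dividing by $1-\lambda+\mu$ and using \eqref{eq:numbers} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}
Both lower bounds use the Fej\'er polynomial
$W_m(t)=(1-T_m(1-2t))/(2m^2t)$, where $T_m$ is the Chebyshev polynomial. It has
degree $m-1$, and $W_m(\sin^2\theta)=\sin^2(m\theta)/(m^2\sin^2\theta)$. Hence,
for $0<t\le1$,
\begin{equation}\label{eq:fejer}
W_m(0)=1,\qquad0\le W_m(t)\le\min\{1,1/(m^2t)\},\qquad1-W_m(t)\le m^2t.
\end{equation}
The last inequality follows from \eqref{eq:markov}.

We use Chan's theorem \cite[Thm.~1.1 and its proof in Sec.~5]{chan}. We state
soundness in the form established by that proof, which bounds the bias of every
nontrivial character.
\begin{theorem}[Chan]\label{thm:chan}
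Fix a finite abelian group $A$, an integer $m\ge3$, and $\delta>0$. Let $H$ be a
proper subgroup of $A^m$ such that any two coordinates of a uniform element of
$H$ are uniform on $A^2$. An instance is an explicit distribution over
constraints $z=(v_1,\dots,v_m;b_1,\dots,b_m)$, where the $v_j$ are distinct
variables and $b_j\in A$. For an $A$-valued assignment $\sigma$, let
$Y_\sigma=(\sigma(v_j)-b_j)_{j=1}^m$. It is NP-hard to distinguish the
following cases:
\begin{itemize}
\item some $\sigma$ satisfies $\Pr_z[Y_\sigma\in H]\ge1-\delta$;
\item for every $\sigma$, the law of $Y_\sigma$ is within total variation
distance $\delta$ of uniform on $A^m$.
\end{itemize}
\end{theorem}

\paragraph{The reduction.}
Let $q$ be a power of two with $\alpha_0+6/q\le1$. Take $m=q+1$,
$A=(\mathbb F_q,+)$, $\delta=1/q$, and
\[
H=\big\{\big((a+bc)_{c\in\mathbb F_q},\,b\big):a,b\in\mathbb F_q\big\}.
\]
Any two coordinates are linearly independent forms in $(a,b)$, so
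Thm.~\ref{thm:chan} applies. Every element of $H$ has a zero coordinate: the last
one if $b=0$, and the one indexed by $c=-a/b$ otherwise.

Let $\pi:\{0,1\}^m\to\mathbb R_+$ be monotone and submodular, with
$|\pi-\mathrm{OR}|\le1/q$. The ground set consists of the pairs $(v,b)$ of a
variable and a value. The partition matroid allows at most one pair for each
variable, so its bases are the assignments. Set
\[
f_z(\bx)=\pi\big(x_{(v_1,b_1)},\dots,x_{(v_m,b_m)}\big).
\]
This is a polynomial of constant size. At an assignment $\sigma$, the OR of its
arguments equals one exactly when $Y_\sigma$ has a zero coordinate.

In the first case of Thm.~\ref{thm:chan}, we get $\OPT\ge1-2/q$. In the second,
\[
\OPT\le1-(1-1/q)^{q+1}+2/q\le\alpha_0+3/q,
\]
because $(1-1/q)^{q+1}\ge e^{-1}(1-1/q)^2\ge e^{-1}-1/q$. Moreover,
$(\alpha_0+6/q)(1-2/q)\ge\alpha_0+4/q$. Since $f$ can be evaluated exactly, an
algorithm with ratio $\alpha_0+6/q$ distinguishes the cases. If the ratio holds
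only in expectation, repetition does so with one-sided error, as $f\le2$.

Ratios above $1$ are impossible, so we may assume that the ratio in each part is
at most $1$.

\paragraph{Part (a).}
Choose a power of two $q\in(k^2/80,k^2/40]$, and let $\pi=\mathrm{OR}$. Then
$6/q<480/k^2$. By \eqref{eq:fejer}, the polynomial
$1-W_k(\frac1m\sum_{j=1}^mx_j)$ approximates OR within $m/k^2\le1/20$. Averaging
over $z$ gives a polynomial of degree less than $k$ that is within $1/20$ of $f$.
A uniformly random assignment shows that $\OPT\ge1-(1-1/q)^m\ge1/2$. Hence
$d_0\le k$.

\paragraph{Part (b).}
Buhrman et al.~\cite{bcwz} show that OR on $m$ bits has an approximation with
uniform error $\gamma$ and degree $O(\sqrt{m\log(1/\gamma)})$. Let $p$ be such an
approximation for $\gamma=1/(4m^3)$. We may assume rational coefficients, by
starting from error $\gamma/2$ and rounding. Put
\[
\pi(\bx)=p(\bx)-p(\zero)+2\gamma\|\bx\|_1(2m-\|\bx\|_1).
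\]
On the Boolean cube, the first differences of $p$ are at least $-2\gamma$, and
its mixed second differences are at most $4\gamma$. The added quadratic has first
differences at least $2\gamma$ and mixed second differences equal to $-4\gamma$.
Thus $\pi$ is monotone and submodular, with $\pi(\zero)=0$. Also,
$|\pi-\mathrm{OR}|\le2\gamma+2\gamma m^2\le1/q$. The degree of $\pi$ is
$O(\sqrt{q\log q})$, which is at most $k$ for a suitable power of two
$q=\Theta(k^2/\log k)$.\qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:lower}
Let $k=4\kappa+10$ and $m=\lfloor d/(2k+2)\rfloor$. Take $C_\kappa=3k(4k+4)^2$.
Then $m\ge2$ and $m\ge d/(4k+4)$. Write $W=W_m$, and define the polynomials
\[
\psi(b)=\frac{\int_b^1(t-b)W(t)^{k+2}\,dt}{\int_0^1tW(t)^{k+2}\,dt},\qquad
Z(a,b)=(a-b)\frac{1-W(a)}a.
\]
Their degrees are at most $(k+2)(m-1)+2$ and $m-1$, respectively. On $[0,1]$,
the function $\psi$ is nonnegative, nonincreasing and convex, with $\psi(0)=1$.

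By \eqref{eq:fejer}, the denominator of $\psi$ is at least
\[
\int_0^{1/m^2}t(1-m^2t)^{k+2}\,dt=\frac{m^{-4}}{(k+3)(k+4)}.
\]
For $b>0$, its numerator is at most
$\int_b^\infty(t-b)(m^2t)^{-k-2}dt=m^{-4}(m^2b)^{-k}/(k(k+1))$.
Since $k\ge14$ and $\psi\le1$, it follows that
\begin{equation}\label{eq:psi}
(m^2b)^k\psi(b)\le2,\qquad b\,\psi(b)\le2/m^2\qquad(0\le b\le1).
\end{equation}

\paragraph{The instance.}
Split $V$ into $r$ parts of size $r$, each with capacity one. Let $\bo$ contain
one uniformly random element of each part, chosen independently. For
$\bx\in\{0,1\}^n$, put $a=\ip{\bo}{\bx}/r$ and $b=\ip{\one}{\bx}/n$. Both lie in
$[0,1]$. Let $z$ be uniform on $[0,1/n]^n$, and define
\begin{align*}
f_z(\bx)&=1-\psi(b)+a\psi(b)+\ip z\bx,\\
\hat f_z(\bx)&=1-\psi(b)+a\psi(b)Z(a,b)^k+\ip z\bx.
\end{align*}
On $[0,1]^2$, the function $1-(1-a)\psi(b)$ has nonnegative first derivatives
and nonpositive second derivatives, including the mixed one. Hence $f_z$ is
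monotone and submodular. Also, $0\le f_z\le2$ and $\OPT\ge f(\bo)\ge1$. The
degree of $\hat f_z$ is at most $(2k+2)(m-1)+3\le d$.

\paragraph{Approximation error.}
The error equals $a\psi(b)|1-Z^k|$, which vanishes for $a=0$. Suppose that $a>0$.

If $b\le a$, then $Z=(1-b/a)(1-W(a))\in[0,1]$, so $1-Z^k\le k(b/a+W(a))$. By
\eqref{eq:fejer} and \eqref{eq:psi}, the error is at most
$k(b\psi(b)+aW(a))\le3k/m^2$.

If $b>a$, then \eqref{eq:fejer} gives $a|Z|\le b$ and $|Z|\le m^2b$. By
\eqref{eq:psi}, the error is at most $b\psi(b)+b\psi(b)(m^2b)^{k-1}\le4/m^2$.

We may therefore take $\varepsilon_z=3k/m^2\le C_\kappa/d^2$ and
$B=2+2\varepsilon$.

\paragraph{Indistinguishability.}
Let $H_\bo$ be the multilinear relaxation of $a\psi(b)Z(a,b)^k$, which is the
only part of $\hat f_z$ that depends on $\bo$. By \eqref{eq:fejer},
$|a\psi(b)Z^k|\le m^{2k}|a-b|^k$.

For fixed $\bx$ and random $\bo$, the quantity $a$ is an average of $r$
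independent Bernoulli variables and has mean $b$. Hoeffding's inequality gives
$\Pr[|a-b|>t]\le2e^{-2rt^2}$, so $\E_\bo|a-b|^k=O(r^{-k/2})$ uniformly in $\bx$.
Each partial derivative of $H_\bo$ is a difference of two averages over the
Boolean cube. Therefore, uniformly over fixed $\by\in[0,1]^n$,
\begin{equation}\label{eq:hidden}
\E_\bo\|\nabla H_\bo(\by)\|_1=O(nr^{-k/2}).
\end{equation}

Consider a reference oracle that omits $\nabla H_\bo$ from every answer. When the
algorithm runs with this oracle, its queries $\by_t$ and its output are
independent of $\bo$. At a point $\by$, the true and reference answers are uniform
on two cubes of side $1/n$, translated from each other by $\nabla H_\bo(\by)$.
Their total variation distance is at most $n\|\nabla H_\bo(\by)\|_1$.

For each $\bo$, couple the two runs optimally, one query at a time, until their
answers first differ. Averaged over $\bo$, the probability that this ever
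happens is at most
\[
\sum_tn\,\E\|\nabla H_\bo(\by_t)\|_1=O(n^{\kappa+2}r^{-k/2})=O(1/r).
\]
Here the $\by_t$ are the queries of the reference run, so \eqref{eq:hidden}
applies.

The reference output $\bx$ is feasible, so $b\le1/r$. It is independent of $\bo$,
so $\E[a]=\E[b]\le1/r$. Its expected value is therefore at most
\[
1-\psi(1/r)+\frac1r+\frac rn\le\frac{|\psi'(0)|+2}r.
\]
Since $f\le2$, the true run also has expected value $O(1/r)$, averaged over
$\bo$. Some fixed choice of $\bo$ satisfies the same bound.\qed

\end{document}
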